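# Sharp limits of generic optimality in nonsmooth stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis, Drusvyatskiy, and Jiang proved that the averaged stochastic projected gradient method with steps of order $k^{-\gamma}$, $\gamma\in(1/2,1)$, is asymptotically optimal under conditions that hold for almost every linear perturbation of a semi-algebraic problem. We ask whether it is also optimal on average over the perturbation. We consider smooth, strongly convex objectives on convex bodies, with bounded Lipschitz stochastic gradients of nondegenerate covariance. The perturbation is bounded, has a bounded density, and can switch the constraint on and off. On every such problem, the $q$-th moment of the error after $n$ steps is at least of order $n^{-\gamma(q+1)/2}$. For semi-algebraic data, this moment attains the averaged local minimax bound if and only if $\gamma>q/(q+1)$. Mean-square optimality thus requires $\gamma>2/3$. For general convex bodies every exponent can fail: we construct a planar set on which the central limit theorem holds for almost every perturbation, yet averaging reduces the mean error by at most a logarithmic factor.

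## 1 Introduction

Davis, Drusvyatskiy, and Jiang [6] extended the central limit theorem of Polyak and Juditsky [17] to nonsmooth problems. They showed that the running average of the stochastic projected gradient iterates has the same limit law as sample average approximation (SAA), and that this law matches a local minimax lower bound. Their theorem needs a well-behaved active manifold at the solution. It has wide scope because such a manifold exists for almost every linear perturbation of a semi-algebraic problem [2, 5, 8]. However, the time needed to reach the limit law may blow up near the exceptional perturbations. In this paper we determine when optimality for almost every problem can be improved to optimality for the average problem.

Consider the family of tilted problems
$$\min_{x\in\mathcal X}\ f(x)-\langle v,x\rangle, \tag{1.1}$$
where $\mathcal X$ is a convex body and $f$ is smooth and strongly convex. Let $x^\star=\sigma(v)$ be the solution. Given unbiased estimates $A(x,z)$ of $\nabla f(x)$, the method computes
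$$x_{k+1}=P_{\mathcal X}\big(x_k-\alpha_k(A(x_k,z_k)-v)\big),\qquad \alpha_k=\alpha_1k^{-\gamma},\qquad \bar x_n=\frac1n\sum_{k=1}^n x_k. \tag{1.2}$$
For a regular tilt and any $\gamma\in(1/2,1)$, the results of [6] give
$$\sqrt n(\bar x_n-x^\star)\xrightarrow{D}Z\sim \mathsf N\big(0,\ \nabla\sigma(v)\,\mathrm{Cov}(A(x^\star,z))\,\nabla\sigma(v)^\top\big), \tag{1.3}$$
and the local minimax bound for the loss $\|\cdot\|^q$ is the $q$-th moment of $Z$.

We now draw $v$ at random and compare $n^{q/2}\,\mathbb E\|\bar x_n-x^\star\|^q$ with $\mathbb E\|Z\|^q$, where both expectations include the tilt. We assume that the stochastic gradients are bounded and Lipschitz, with nondegenerate covariance. We also assume that $v$ is bounded and has a bounded density, which is bounded below near some tilt at which the constraint becomes active. Our main finding is as follows.

> Under these assumptions, on every semi-algebraic problem, the averaged method attains the mean of the local minimax bound for the loss $\|\cdot\|^q$ if and only if $\gamma>q/(q+1)$. SAA attains it for every $q$.

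Thus for $\gamma<2/3$ the mean squared error does not even decay like $1/n$, although (1.3) holds generically. The threshold is the same for an interval, a polytope, and a spectrahedron.

The threshold comes from a sharper statement about the remainder
$$R_n:=\bar x_n-x^\star-\nabla\sigma(v)\cdot\frac1n\sum_{k=1}^n\big(\nabla f(x^\star)-A(x^\star,z_k)\big), \tag{1.4}$$
which measures the deviation from the optimal linear expansion. For semi-algebraic data and fixed $q\ge1$, $\epsilon>0$, we prove, up to a factor $\log^3 n$,
$$\|R_n\|_{L^q}\asymp \rho_n(q):=n^{-\frac{\gamma(q+1)}{2q}}+n^{\frac\gamma2-1},\qquad \mathbb P\big(\sqrt n\|R_n\|\ge\epsilon\big)\asymp n^{\frac12-\gamma}. \tag{1.5}$$
In particular, no exponent makes the root mean square remainder smaller than order $n^{-3/5}$, and $\gamma=4/5$ attains this order up to logarithms.

The lower bounds in (1.5) hold for every convex body. The upper bounds need a finiteness condition such as semi-algebraicity. We construct a planar set for which almost every tilt satisfies the hypotheses of [6], and yet $\mathbb E\|\bar x_n-x^\star\|\ge c\,n^{-\gamma/2}/\log^2n$ for every $\gamma\in(1/2,1)$. The last iterate already has error $O(n^{-\gamma/2})$.

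To our knowledge, the tilt-averaged risk of (1.2) has not been determined before. The asymptotic theory of Duchi and Ruan [9] and of [6] concerns a fixed problem. So do the finite-sample results of Jiang et al. [14] and Cai, Yang, and Zhang [3], whose constants depend on the active manifold and degenerate when it is about to change. For smooth problems, Gadat and Panloup [10] bound the second-order error, Belomestny, Naumov, and Samsonov [1] prove sharp lower bounds on the Gaussian approximation, and Jiang and Pananjady [13] study the finite-sample suboptimality of averaging. The second term of $\rho_n(q)$ is familiar from the smooth theory. A bias of order $\sqrt\alpha$ at a nondifferentiable fixed point is known for constant steps $\alpha$ [20, 21]. Such points correspond to a null set of tilts here, and the issue is how much their neighborhoods cost.

The lower bound has a simple source. If the Lagrange multiplier has size $\theta\ge\sqrt{\alpha_n}$, the iterates sit at distance about $\alpha_n/\theta$ inside the constraint, as in a queue in heavy traffic [16]. This displacement is one-sided, so averaging does not cancel it. Multipliers of size at most $\theta$ occur with probability at least of order $\theta$. The harder task is to show that no other degeneracy of a semi-algebraic problem costs more. For this we do not use active manifolds at all. We follow the John ellipsoid of a sublevel set at height about $\alpha_n$ as the tilt varies, and bound its total variation by o-minimality.

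**Outline.** Sections 2 and 3 fix the notation and assumptions. Section 4 presents the lower bounds and the planar example. Section 5 gives the matching upper bound and the threshold, and Section 6 describes the two ingredients behind that bound. All proofs are in the appendices.

## 2 Notation and basic constructions

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B$ for the closed unit ball, and $e_1,\dots,e_d$ for the standard basis of $\mathbb R^d$. The projection, normal cone, and convex subdifferential are $P_{\mathcal X}$, $N_{\mathcal X}$, and $\partial$. We set $t_\pm=\max\{\pm t,0\}$.

A *convex body* is a compact convex set with nonempty interior. By John's theorem [15], every convex body $S\subset\mathbb R^d$ satisfies $b+E\subset S\subset b+dE$ for some point $b$ and some centered ellipsoid $E$.

### 2.1 The solution map

Let $f$ be $\mu$-strongly convex on $\mathcal X$, and set $\varphi(v)=\max_{x\in\mathcal X}\{\langle v,x\rangle-f(x)\}$. Then $\sigma=\nabla\varphi$ is $\mu^{-1}$-Lipschitz. Hence, for almost every $v$, the Jacobian $\nabla\sigma(v)$ exists, is symmetric, and has norm at most $\mu^{-1}$. The *multiplier* is the normal vector
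$$w^\star=w^\star(v):=v-\nabla f(x^\star)\in N_{\mathcal X}(x^\star).$$
The *gap function* is
$$\Delta_v(u):=f(x^\star+u)-f(x^\star)-\langle v,u\rangle\qquad\text{if }x^\star+u\in\mathcal X,$$
and $+\infty$ otherwise. It is convex and satisfies $\Delta_v(u)\ge\frac\mu2\|u\|^2$.

### 2.2 Definable sets and functions

*Definable* means definable in a fixed o-minimal structure on the real field. Semi-algebraic sets and functions are the basic example. Another structure also contains the restrictions of analytic functions to compact semi-algebraic sets. Anything described by a first-order formula in definable objects is definable, and definable sets are Borel. We use two further facts [7, Section 4].

- **(F1) Choice.** A definable family of nonempty sets has a definable selection.
- **(F2) Uniform monotonicity.** Let $\phi(t,y)$ be a definable real function, with $t$ in an interval. There is $N$ such that, for every $y$, at most $N$ points split the interval into pieces on which $\phi(\cdot,y)$ is $C^1$ and monotone.

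## 3 Randomly tilted problems: assumptions

Throughout, $\gamma\in(1/2,1)$, $\alpha_1>0$, and $x_1\in\mathcal X$ are fixed, and the samples $z_k$ are i.i.d. The first two assumptions are always in force.

**Assumption A (Problem data).** The set $\mathcal X\subset\mathbb R^d$ is a convex body. The function $f$ is differentiable near $\mathcal X$ and $\mu$-strongly convex on $\mathcal X$. The map $A$ is measurable, with $\mathbb E_zA(x,z)=\nabla f(x)$ on $\mathcal X$. For every $z$, the map $A(\cdot,z)$ is $L$-Lipschitz and bounded in norm by $L$ on $\mathcal X$.

**Assumption B (Random tilt).** The vector $v$ is independent of the samples and has a bounded density, supported in a bounded open cube $V$.

The next assumption is used only for lower bounds.

**Assumption C (Nondegeneracy).**

- **(C1)** There is $\lambda_0>0$ with $\mathrm{Cov}(A(x,z))\succeq\lambda_0I$ for all $x\in\mathcal X$.
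- **(C2)** For some boundary point $x_0$ of $\mathcal X$, the density of $v$ is bounded away from zero near $\nabla f(x_0)$.

Condition (C2) says that the tilt can switch the constraint on and off. It holds, for example, when $v$ is uniform on a large ball. The last assumption is used only for upper bounds.

**Assumption D (Definability).** The set $\mathcal X$ and the restriction of $f$ to $\mathcal X$ are definable.

The symbols $\mathbb E$, $\mathbb P$, and $\|\cdot\|_{L^q}$ refer to both the tilt and the samples, while $\mathbb E_v$ and $\mathbb P_v$ are conditional on $v$. Given $v$, the vector $Z$ has the law in (1.3). Positive constants $c,C$ may change from line to line. They may depend on the data above and on fixed exponents such as $q$, but not on the iteration counter or on $v\in V$.

We associate with (1.2) the errors and noise vectors
$$u_k=x_k-x^\star,\qquad \xi_k=\nabla f(x_k)-A(x_k,z_k),\qquad \xi_k^\star=\nabla f(x^\star)-A(x^\star,z_k).$$
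The projection step produces a normal vector and a subgradient:
$$w_{k+1}=\frac{x_k-x_{k+1}}{\alpha_k}-A(x_k,z_k)+v\in N_{\mathcal X}(x_{k+1}),$$
$$p_{k+1}=\nabla f(x_{k+1})-v+w_{k+1}\in\partial\Delta_v(u_{k+1}).$$

## 4 Lower bounds

Our first theorem applies to every problem in the class, not only to a worst case.

**Theorem 4.1 (Lower bound).** *Suppose that Assumptions A, B, and C hold. There is $c>0$ such that the following are true for all large $n$.*

1. *For every $\delta\in[\alpha_n,c\sqrt{\alpha_n}]$,*
$$\mathbb P\big(\|\bar x_n-x^\star\|\ge\delta\ \text{ and }\ \|R_n\|\ge\delta\big)\ge c\,\alpha_n/\delta .$$
2. *$\mathbb E\|R_n\|\ge c\,n^{\gamma/2-1}$.*

*Consequently, for every $q\ge1$ and $\epsilon>0$ there is $c'>0$ such that, for all large $n$,*
$$\mathbb E\|\bar x_n-x^\star\|^q\ge c'n^{-\frac{\gamma(q+1)}2},\qquad \|R_n\|_{L^q}\ge c'\rho_n(q),\qquad \mathbb P(\sqrt n\|R_n\|\ge\epsilon)\ge c'n^{\frac12-\gamma}.$$

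### 4.1 A constraint set on which averaging does not help

One change of activity costs a set of tilts of measure about $\sqrt{\alpha_n}$. A convex body can have infinitely many such changes, and their costs add up.

Let $\ell_j=\kappa_0/(j\log^2(j+1))$, with $\kappa_0$ chosen so that $\sum_{j\ge1}\ell_j=1$. Let $a_j\in\mathbb R^2$ be the point of the unit circle at angle $\ell_1+\dots+\ell_{j-1}$. Define $\mathcal X$ as the closed convex hull of the points $a_j$ and the arc of angles $[1,2\pi]$. Thus $\mathcal X$ is the unit disk with countably many caps removed. Take
$$f(x)=\tfrac12\|x\|^2,\qquad A(x,z)=x-z,\qquad z\sim\mathrm{Unif}\{\pm1\}^2,\qquad v\sim\mathrm{Unif}[-3,3]^2.$$
Assumptions A, B, and C hold.

**Theorem 4.2 (Failure for every exponent).** *For this problem and every $\gamma\in(1/2,1)$, the following are true.*

1. *For almost every $v$, problem (1.1) coincides near $x^\star$ with a nonlinear program satisfying linear independence of active gradients, strict complementarity, and second-order sufficiency. Moreover, $x_k\to x^\star$ almost surely.*
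2. *For every $q\ge1$ and all large $n$,*
$$\mathbb E\|\bar x_n-x^\star\|^q\ge \frac{c\,n^{-\gamma q/2}}{\log^2n},\qquad\text{while}\qquad \mathbb E\|x_n-x^\star\|^q\le C\,n^{-\gamma q/2}.$$

Part 1 supplies the hypotheses under which [6, Section 5.1] proves (1.3). Part 2 shows that $\sqrt n(\bar x_n-x^\star)$ is nonetheless unbounded in $L^1$.

## 5 The threshold for optimality on average

For definable data, Theorem 4.1 is tight up to logarithms. The upper bound assumes no constraint qualification and no active manifold.

**Theorem 5.1 (Upper bound).** *Suppose that Assumptions A, B, and D hold. For every $q\ge1$ and $\epsilon>0$ there is $C$ such that, for all $n\ge2$,*
$$\|R_n\|_{L^q}\le C\rho_n(q)\log^3n,\qquad \mathbb P(\sqrt n\|R_n\|\ge\epsilon)\le C\,n^{\frac12-\gamma}\log^3n.$$

The logarithms do not affect the threshold, which we can locate exactly.

**Corollary 5.2 (Threshold).** *Suppose that Assumptions A–D hold. Fix $q\ge1$ and set $J_n=n^{q/2}\,\mathbb E\|\bar x_n-x^\star\|^q$.*

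1. *If $\gamma>q/(q+1)$, then $J_n\to\mathbb E\|Z\|^q$.*
2. *If $\gamma=q/(q+1)$, then $\liminf J_n>\mathbb E\|Z\|^q$.*
3. *If $\gamma<q/(q+1)$, then $J_n\to\infty$.*

The obstruction belongs to the algorithm (1.2) and not to the statistical problem. The following consequence of standard empirical process theory shows this.

**Proposition 5.3 (SAA has no threshold).** *Suppose that Assumptions A and B hold. Let $\hat x_n$ be a measurable solution of $v\in\frac1n\sum_{k\le n}A(x,z_k)+N_{\mathcal X}(x)$. Then $n^{q/2}\,\mathbb E\|\hat x_n-x^\star\|^q\to\mathbb E\|Z\|^q$ for every $q\ge1$.*

The proof of Theorem 5.1 uses function values, so it does not cover general variational inequalities.

## 6 The two ingredients of the proof of Theorem 5.1

The proof separates probability from geometry through the following notion. We write $\operatorname{avg}$ for the arithmetic mean over a finite list.

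**Definition 6.1.** A finite list of pairs $(u,p)$ is *$\eta$-stationary for $v$* if every pair satisfies $p\in\partial\Delta_v(u)$ and $\Delta_v(u)<\eta$, and
$$\|\operatorname{avg}(p)\|\le\sqrt\eta,\qquad \|\operatorname{avg}(pu^\top+up^\top)\|\le\eta .$$

The two inequalities say that the dynamics nearly preserve first and second moments. Blocks of iterates have this property at the scale of the step size.

**Proposition 6.2 (Ingredient I: blocks are nearly stationary).** *Suppose that Assumption A holds, and fix $\kappa>0$. There is $C$ such that for all $v\in V$, $m\ge2$, and $m'\in\{2m,2m+1\}$, the list $(u_k,p_k)_{m<k\le m'}$ is $\eta_m$-stationary for $v$, with $\eta_m=C\alpha_m\log^2m$, with $\mathbb P_v$-probability at least $1-Cm^{-\kappa}$.*

The second ingredient is deterministic. Each pair satisfies $u=\sigma(v+p)-\sigma(v)$, but $p$ need not be small, so $\sigma$ cannot be linearized pair by pair. The linearization does hold after averaging, with a condition number that is integrable in the tilt.

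**Proposition 6.3 (Ingredient II: an integrable condition number).** *Suppose that Assumptions A and D hold. There is $C$ such that, for every $\eta\in(0,1/2]$, some measurable function $K_\eta\colon V\to[0,\infty]$ satisfies*
$$\int_VK_\eta(v)\,dv\le C\log(1/\eta)$$
*and has the following property. For almost every $v\in V$, every $\eta$-stationary list obeys*
$$\|\operatorname{avg}(u)-\nabla\sigma(v)\operatorname{avg}(p)\|\le\min\{\eta K_\eta(v),\ C\sqrt\eta\}.$$

The $q$-th power of the right side integrates to $O(\eta^{(q+1)/2}\log(1/\eta))$. This produces the exponent in Theorem 5.1.

Two steps adapt known ideas. The bound on function values in Proposition 6.2 is a variant of the last-iterate argument of Shamir and Zhang [18] and Harvey et al. [12]. Proposition 6.3 uses the device of following a definable curve of worst points, familiar from the Yomdin–Gromov lemma [11] and from tame sweeping processes [4].

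## A Basic estimates

Fix $v\in V$ and set $G=L+\sup_{v'\in V}\|v'\|$. Since the projection is nonexpansive, $\|x_{k+1}-x_k\|\le G\alpha_k$. Hence $w_k$ and $p_k$ are uniformly bounded. We also have $\|\xi_k\|\le2L$ and $\|\xi_k-\xi^\star_k\|\le2L\|u_k\|$. The definition of $p_{k+1}$ gives
$$p_{k+1}=\frac{u_k-u_{k+1}}{\alpha_k}+\xi_k+O(\alpha_k), \tag{A.1}$$
and therefore
$$p_{k+1}u_{k+1}^\top+u_{k+1}p_{k+1}^\top=\frac{u_ku_k^\top-u_{k+1}u_{k+1}^\top}{\alpha_k}+\xi_ku_k^\top+u_k\xi_k^\top+O(\alpha_k). \tag{A.2}$$
The implied constants are deterministic. For any sequence $(b_k)$, summation by parts reads
$$\sum_{k=m}^{m'-1}\frac{b_k-b_{k+1}}{\alpha_k}=\frac{b_m}{\alpha_m}+\sum_{k=m+1}^{m'-1}\Big(\frac1{\alpha_k}-\frac1{\alpha_{k-1}}\Big)b_k-\frac{b_{m'}}{\alpha_{m'-1}}. \tag{A.3}$$
The absolute values of the coefficients on the right sum to $2/\alpha_{m'-1}$, and $0\le\alpha_k^{-1}-\alpha_{k-1}^{-1}\le(k\alpha_k)^{-1}$. Finally, for every $y\in\mathcal X$,
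$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\alpha_k\langle\nabla f(x_k)-v,x_k-y\rangle+2\alpha_k\langle\xi_k,x_k-y\rangle+G^2\alpha_k^2. \tag{A.4}$$
We often use $k\alpha_k\ge\alpha_1$ and $\sum_{k\le n}\alpha_k\le Cn\alpha_n$. The next estimate is standard.

**Lemma A.1.** *We have $\mathbb E_v\exp(c\|u_k\|^2/\alpha_k)\le C$ for all $k$. In particular, $\mathbb E_v\|u_k\|^q\le C\alpha_k^{q/2}$ for each $q\ge1$.*

*Proof.* Put $\lambda_k=\mu/(32L^2\alpha_k)$. Apply (A.4) with $y=x^\star$, using $\langle\nabla f(x_k)-v,u_k\rangle\ge\mu\|u_k\|^2$. By Hoeffding's lemma and $\alpha_k\le2\alpha_{k+1}$, the expectation of $\exp(\lambda_{k+1}\|u_{k+1}\|^2)$ given $x_k$ is at most
$$\exp\big(\lambda_{k+1}(1-\tfrac32\mu\alpha_k)\|u_k\|^2+C\alpha_k\big).$$
Since $\lambda_{k+1}/\lambda_k=1+o(\alpha_k)$, for large $k$ the coefficient of $\|u_k\|^2$ is at most $\lambda_k(1-\mu\alpha_k)$. By Jensen's inequality, $\phi_k=\log\mathbb E_v\exp(\lambda_k\|u_k\|^2)$ then satisfies $\phi_{k+1}\le(1-\mu\alpha_k)\phi_k+C\alpha_k$. Hence $\phi_k$ is bounded. ∎

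## B Proofs from Section 4

Assumptions A, B, and C are in force. Fix a large $n$, and put $\alpha=\alpha_n$ and $T=\{k:n/2\le k<n\}$. Then $|T|\ge n/3$, and $\alpha\le\alpha_k\le2\alpha$ on $T$. For a fixed tilt, write $\mathbb E_T[Y_k]=|T|^{-1}\sum_{k\in T}\mathbb E_vY_k$.

### B.1 Three lemmas

**Lemma B.1 (Size of the normal vectors).** *The quantities $\langle w_k,u_k\rangle$ and $\langle-w^\star,u_k\rangle$ are nonnegative, and*
$$\sum_{k=2}^{n+1}\mathbb E_v\big[\langle w_k,u_k\rangle+\langle-w^\star,u_k\rangle\big]\le Cn\alpha. \tag{B.1}$$
*Moreover, for every $y\in\mathcal X$,*
$$\mathbb E_T|\langle w_{k+1},y-x^\star\rangle|\le|\langle w^\star,y-x^\star\rangle|+C\sqrt\alpha\,\|y-x^\star\|+C\alpha. \tag{B.2}$$

*Proof.* Nonnegativity follows from the definition of the normal cone. We have
$$p_k=\nabla f(x_k)-\nabla f(x^\star)+w_k-w^\star, \tag{B.3}$$
so monotonicity of $\nabla f$ bounds the summand in (B.1) by $\mathbb E_v\langle p_k,u_k\rangle$. Take traces and expectations in (A.2), sum, and use (A.3) and Lemma A.1. The result is at most $C\log n+Cn\alpha\le Cn\alpha$.

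Next, (A.1), (A.3), and Lemma A.1 give $\|\mathbb E_T[p_{k+1}]\|\le C\sqrt\alpha/(n\alpha)+C\alpha\le C\sqrt\alpha$. By (B.3),
$$\|\mathbb E_T[w_{k+1}]-w^\star\|\le C\sqrt\alpha .$$
Normality gives $\langle w_{k+1},y-x^\star\rangle\le\langle w_{k+1},u_{k+1}\rangle$. Hence $\mathbb E_T[\langle w_{k+1},y-x^\star\rangle_+]\le C\alpha$ by (B.1). Now (B.2) follows from the identity $|t|=2t_+-t$. ∎

**Lemma B.2 (A weak drift cannot confine the iterates).** *There is $c_0>0$ with the following property. Let $e$ be a unit vector, and suppose that*
$$\sqrt\alpha+|\langle e,w^\star\rangle|+\mathbb E_T|\langle e,w_{k+1}\rangle|\le\beta\le c_0 .$$
*Then $\frac1n\sum_{k\in T}|\langle e,u_k\rangle|\ge c_0\alpha/\beta$ with $\mathbb P_v$-probability at least $1/2$.*

*Proof.* Put $t_k=\langle e,u_k\rangle$. Then $t_{k+1}=t_k+\alpha_k\langle e,\xi_k\rangle-\alpha_kb_k$, where
$$b_k=\langle e,\nabla f(x_k)-\nabla f(x^\star)+w_{k+1}-w^\star\rangle .$$
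The hypothesis and Lemma A.1 give $\mathbb E_T|b_k|\le C\beta$.

For $a\ge\alpha$, let $\psi(t)=|t|+ae^{-|t|/a}-a$. This function is $C^2$ and $1$-Lipschitz, with $0\le\psi(t)\le|t|$ and $\psi''(t)=e^{-|t|/a}/a$. For $k\in T$ we have $|\alpha_k\langle e,\xi_k\rangle|\le4La$. So $\psi''\ge e^{-4L}\psi''(t_k)$ between $t_k$ and $t_k+\alpha_k\langle e,\xi_k\rangle$. Taylor's theorem and (C1) now yield
$$\mathbb E_v\psi(t_{k+1})\ge\mathbb E_v\psi(t_k)+\frac{c\alpha^2}{a}\,\mathbb E_ve^{-|t_k|/a}-2\alpha\,\mathbb E_v|b_k| .$$
Sum over $T$, and use $\mathbb E_v\psi(t_n)\le C\sqrt\alpha\le Cn\alpha\beta$. We obtain
$$\mathbb E_T[e^{-|t_k|/a}]\le C_1a\beta/\alpha ,$$
where $C_1$ does not depend on $a$, $e$, or $\beta$.

Choose $a=\alpha/(4C_1\beta)$, which is at least $\alpha$ when $\beta\le1/(4C_1)$. By Markov's inequality, the mean of $e^{-|t_k|/a}$ over $T$ is at most $1/2$ with probability at least $1/2$. On that event, the inequality $|t|\ge a(1-e^{-|t|/a})$ shows that the mean of $|t_k|$ over $T$ is at least $a/2$. ∎

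**Lemma B.3 (Small multipliers are common).** *For all small $\theta>0$, we have $\mathbb P(0<\|w^\star\|\le\theta)\ge c\theta$. Moreover, $x^\star\in\operatorname{int}\mathcal X$ with positive probability.*

*Proof.* Let $W$ be an open ball around $\nabla f(x_0)$ on which the density is bounded below. Choose $x\in\operatorname{int}\mathcal X$ so close to $x_0$ that $v_1=\nabla f(x)\in W$. For tilts near $v_1$, the solution is interior and $w^\star=0$. This proves the second claim.

Choose a small nonzero $w\in N_{\mathcal X}(x_0)$ with $v_2=\nabla f(x_0)+w\in W$. Then $w^\star(v_2)=w$. The map $w^\star(\cdot)$ is Lipschitz. So for all $h$ in a small ball around the origin, the function
$$t\mapsto\|w^\star(h+v_1+t(v_2-v_1))\|,\qquad t\in[0,1],$$
is uniformly Lipschitz, starts at $0$, and ends above $\|w\|/2$. Its argument stays in $W$. For $\theta\le\|w\|/2$, it takes values in $(0,\theta]$ on a set of length at least $c\theta$. Integrating over $h$ and applying Fubini's theorem proves the first claim. ∎

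### B.2 Proof of Theorem 4.1

*Part 1.* Let $\theta\in[\sqrt\alpha,\theta_0]$, where $\theta_0$ is a small constant. Fix a tilt with $0<\|w^\star\|\le\theta$ at which $\nabla\sigma(v)$ exists and is symmetric.

Choose once and for all affinely independent points $y_0,\dots,y_d\in\mathcal X$. Every vector $w$ satisfies
$$\|w\|\le C\sum_i|\langle w,y_i-y_0\rangle|\le C\sum_i|\langle w,y_i-x^\star\rangle| .$$
Hence (B.2) gives $\mathbb E_T\|w_{k+1}\|\le C\theta$. Lemma B.2 therefore applies with $e=-w^\star/\|w^\star\|$ and $\beta=C\theta$, provided $\theta_0$ is small enough.

For this direction, $\langle e,u_k\rangle\ge0$ for every $k$. Moreover, $\sigma(v+tw^\star)=x^\star$ for all $t\ge-1$, so $\nabla\sigma(v)e=0$. By symmetry, the linear term in (1.4) is orthogonal to $e$. Thus, with $\mathbb P_v$-probability at least $1/2$,
$$\langle e,R_n\rangle=\langle e,\bar x_n-x^\star\rangle\ge c_1\alpha/\theta, \tag{B.4}$$
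for a constant $c_1>0$. Given $\delta\in[\alpha,c_1\sqrt\alpha]$, take $\theta=\min\{\theta_0,c_1\alpha/\delta\}$. Then $\theta\ge c\alpha/\delta$, and Lemma B.3 completes the proof of part 1.

*Part 2.* Fix a tilt with $x^\star\in\operatorname{int}\mathcal X$ at which $\sigma$ is differentiable. Nearby, $\nabla f(\sigma(v'))=v'$, so $\|\nabla\sigma(v)h\|\ge\|h\|/L$ for all $h$.

Let $m=\lfloor\varepsilon/\alpha\rfloor$ for a small constant $\varepsilon>0$. For large $n$ we have $1\le m\le n/2$. Run a second copy of the method, marked by primes, in which $z_{n-m+1},\dots,z_n$ are replaced by independent samples. Nonexpansiveness of $P_{\mathcal X}$ and monotonicity of $\nabla f$ give
$$\mathbb E_v\|x_{k+1}-x'_{k+1}\|^2\le\mathbb E_v\|x_k-x_k'\|^2+4L^2\alpha_k^2 .$$
The two runs agree up to index $n-m+1$. Therefore
$$\mathbb E_v\|\bar x_n-\bar x_n'\|\le Cm^{3/2}\alpha/n\le C\varepsilon\sqrt m/n .$$

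The linear terms in (1.4) differ by $\nabla\sigma(v)S/n$, where $S$ is a sum of $m$ i.i.d. bounded centered vectors with covariance at least $2\lambda_0I$. Since $\mathbb E_v\|S\|^2\ge cm$ and $\mathbb E_v\|S\|^4\le Cm^2$, Hölder's inequality gives $\mathbb E_v\|S\|\ge c\sqrt m$. Hence
$$2\,\mathbb E_v\|R_n\|\ge\mathbb E_v\|R_n-R'_n\|\ge(c-C\varepsilon)\sqrt m/n .$$
For small $\varepsilon$, this is at least a constant times $n^{\gamma/2-1}$. Such tilts have positive probability by Lemma B.3, which proves part 2.

The three consequences follow from part 2 and from part 1 with $\delta=c\sqrt{\alpha}$ and $\delta=\epsilon/\sqrt n$. ∎

### B.3 Proof of Theorem 4.2

*Part 1.* Here $\sigma=P_{\mathcal X}$. At the limit point $a_\infty$ of the vertices, the tangent cone is a half-plane, so the normal cone is a single ray. Near every other point, $\mathcal X$ is defined by at most two linear or convex quadratic inequalities with independent gradients.

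Discard the tilts in the boundary of $\mathcal X$, in $a_\infty+N_{\mathcal X}(a_\infty)$, and on the boundaries of the cones $a_j+N_{\mathcal X}(a_j)$. These form a null set, and strict complementarity holds for all remaining tilts. The Hessian of the Lagrangian is at least $I$. Almost sure convergence follows from Lemma A.1 and the Borel–Cantelli lemma.

*Part 2.* The upper bound is Lemma A.1. For the lower bound, let $j\ge2$. Let $\tau_j$ be the unit vector pointing from $a_j$ to $a_{j+1}$, and let $\nu_j$ be the outward unit normal of this edge. The edge has length at least $\ell_j/2$. The exterior angle at $a_j$ is $\vartheta_j=(\ell_{j-1}+\ell_j)/2\in[\ell_j,1/2]$, and
$$N_{\mathcal X}(a_j)=\{r\nu_j-s\tau_j:\ r\ge0,\ 0\le s\le r\tan\vartheta_j\}.$$
Let $M\ge2$ be a constant to be chosen. For each $j\ge2$ with $\ell_j\ge M\sqrt\alpha$, define
$$W_j=\{a_j+r\nu_j-s\tau_j:\ 1\le r\le\tfrac32,\ 0<s\le\sqrt\alpha\}\subset[-3,3]^2 .$$
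For $v\in W_j$ we have $x^\star=a_j$ and $w^\star=r\nu_j-s\tau_j$. In particular, the sets $W_j$ are disjoint. Fix $v\in W_j$ and put $t_k=\langle\tau_j,u_k\rangle$. The constants in the next two displays do not depend on $j$ or $M$.

Apply (B.2) with $y=a_{j+1}$ and divide by the length of the edge. This gives $\mathbb E_T|\langle w_{k+1},\tau_j\rangle|\le C\sqrt\alpha$. By Lemma B.2,
$$\frac1n\sum_{k=1}^n\mathbb E_v|t_k|\ge c_2\sqrt\alpha .$$
Next, $w^\star-\frac{\ell_j}2\tau_j\in N_{\mathcal X}(a_j)$, because $s+\ell_j/2\le\ell_j\le r\tan\vartheta_j$. It follows that $(t_k)_-\le2\langle-w^\star,u_k\rangle/\ell_j$. By (B.1), and $1/n\le C\alpha$ for the term $k=1$,
$$\frac1n\sum_{k=1}^n\mathbb E_v(t_k)_-\le\frac{C\alpha}{\ell_j}\le\frac{C\sqrt\alpha}{M}.$$
Since $t=|t|-2t_-$, a large constant $M$ gives $\mathbb E_v\langle\tau_j,\bar x_n-x^\star\rangle\ge c_2\sqrt\alpha/2$.

Each $W_j$ has area $\sqrt\alpha/2$, and at least $c\alpha^{-1/2}/\log^2n$ indices satisfy $\ell_j\ge M\sqrt\alpha$. So the union of the $W_j$ has probability at least $c/\log^2n$. Jensen's inequality completes the proof. ∎

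## C Proofs from Section 5

### C.1 Proof of Theorem 5.1

Write $R_n=R_n^{(1)}+R_n^{(2)}$, where
$$R_n^{(1)}=\frac1n\sum_{k=2}^n\big(u_k-\nabla\sigma(v)p_k\big),\qquad R_n^{(2)}=\frac{u_1-\nabla\sigma(v)\xi_n^\star}{n}+\frac{\nabla\sigma(v)}n\sum_{k=1}^{n-1}(p_{k+1}-\xi_k^\star).$$

*The second term.* Substitute (A.1). By (A.3) and Lemma A.1, the sum $\sum_k(u_k-u_{k+1})/\alpha_k$ has $L^q$ norm at most $Cn^{\gamma/2}$. By Burkholder's inequality and Lemma A.1, the martingale $\sum_k(\xi_k-\xi_k^\star)$ has $L^q$ norm at most $C(n\alpha_n)^{1/2}\le Cn\alpha_n$. Hence, for every $q\ge1$,
$$\|R_n^{(2)}\|_{L^q}\le C\big(n^{\gamma/2-1}+n^{-\gamma}\big). \tag{C.1}$$

*The first term.* For $m\ge2$ and $m'\in\{2m,2m+1\}$, let $Y=\sum_{m<k\le m'}(u_k-\nabla\sigma(v)p_k)$. We always have $\|Y\|\le Cm$. Apply Proposition 6.2 with $\kappa=q$. For $m$ large enough that $\eta_m\le1/2$, Proposition 6.3 and the bound on the density of $v$ give
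$$\mathbb E\|Y\|^q\le Cm^q\,\eta_m^{(q-1)/2}\,\eta_m\,\mathbb E K_{\eta_m}(v)+C\le Cm^q\eta_m^{(q+1)/2}\log m+C .$$
The exponent $1-\gamma(q+1)/(2q)$ is positive. So, for all $m\ge2$,
$$\|Y\|_{L^q}\le C\,m^{1-\gamma(q+1)/(2q)}\log^3m .$$
Blocks of this kind, with endpoints $\lfloor n/2^j\rfloor$, partition $\{2,\dots,n\}$ apart from at most two indices. Summing the resulting geometric series gives
$$\|R_n^{(1)}\|_{L^q}\le C\,n^{-\gamma(q+1)/(2q)}\log^3n. \tag{C.2}$$

Estimates (C.1) and (C.2) prove the moment bound. For the tail bound, apply Markov's inequality to (C.2) with $q=1$, and to (C.1) with $q$ large. Both $n^{(\gamma-1)/2}$ and $n^{1/2-\gamma}$ are negative powers of $n$, so for large $q$ the second probability is $O(n^{1/2-\gamma})$. ∎

### C.2 Proof of Corollary 5.2

Given $v$, the linear term in (1.4) is a mean of i.i.d. uniformly bounded centered vectors. After multiplication by $\sqrt n$, it converges to $Z$ in distribution, with all moments. If $\gamma>q/(q+1)$, then $\sqrt n\|R_n\|_{L^q}\to0$ by Theorem 5.1, which proves part 1. Part 3 follows from Theorem 4.1.

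For part 2, let $\mathcal E_n$ be the event $\{0<\|w^\star\|\le\sqrt{\alpha_n}\}$. By (B.4) and Lemma B.3,
$$n^{q/2}\,\mathbb E\big[\|\bar x_n-x^\star\|^q\,1_{\mathcal E_n}\big]\ge c\,n^{q/2}\alpha_n^{(q+1)/2},$$
and the right side is a positive constant. The events $\mathcal E_n$ decrease to the empty set, and $\sqrt nR_n\to0$ in probability by Theorem 5.1. Therefore $\sqrt n(\bar x_n-x^\star)1_{\mathcal E_n^c}\to Z$ in distribution. By Fatou's lemma, the complement of $\mathcal E_n$ contributes at least $\mathbb E\|Z\|^q$ in the limit. ∎

### C.3 Proof of Proposition 5.3

Put $\bar\xi_n(x)=\nabla f(x)-\frac1n\sum_{k\le n}A(x,z_k)$. Then $\hat x_n=\sigma(v+\bar\xi_n(\hat x_n))$.

The functions $A(x,\cdot)$ are bounded and Lipschitz in the parameter $x\in\mathcal X$. They thus form a Donsker class, and $\sqrt n\sup_x\|\bar\xi_n(x)\|$ is bounded in $L^1$ [19, Example 19.7 and Corollary 19.35]. By the bounded differences inequality, it is bounded in every $L^q$. Since $\sigma$ is Lipschitz, so is $\sqrt n\|\hat x_n-x^\star\|$.

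For fixed $v$, asymptotic equicontinuity [19, Lemma 19.24] gives $\sqrt n(\bar\xi_n(\hat x_n)-\bar\xi_n(x^\star))\to0$ in probability. Since $\sigma$ is differentiable at almost every $v$, we get $\sqrt n(\hat x_n-x^\star)\to Z$ in distribution. Uniform integrability gives convergence of the moments. ∎

## D Proofs from Section 6

### D.1 Proof of Proposition 6.2

Put $\alpha=\alpha_m$ and $F=f-\langle v,\cdot\rangle$. All indices below lie in $[m/2,3m]$, where $\alpha_k$ is comparable to $\alpha$. We say that an event is *likely* if it fails with probability at most $Cm^{-\kappa}$. By Lemma A.1, it is likely that
$$\|u_k\|^2\le C\alpha\log m\qquad\text{for all such }k. \tag{D.1}$$

**Step 1: a window estimate.** Fix $s\le t$, put $\ell=t-s+1$, and let $y$ be either $x_s$ or $x^\star$. For $j\in[s,t]$, define $M_j=\sum_{k=s}^j\alpha_k\langle\xi_k,x_k-y\rangle$. By Hoeffding's lemma, for each $\lambda>0$ the process
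$$\exp\Big(\lambda M_j-2\lambda^2L^2\sum_{k=s}^j\alpha_k^2\|x_k-y\|^2\Big)$$
is a supermartingale. Take $\lambda^{-1}=8L^2\sum_{k=s}^t\alpha_k^2$, and put $\Gamma=\max_{s\le k\le t}\|x_k-y\|^2$. By Ville's maximal inequality and a union bound over the $O(m^2)$ triples $(s,t,y)$, it is likely that
$$M_j\le\tfrac14\Gamma+C\ell\alpha^2\log m\qquad\text{for all }s,t,y\text{ and }j\in[s,t].$$
On this event, summing (A.4) and using convexity gives
$$\|x_{j+1}-y\|^2+2\sum_{k=s}^j\alpha_k\big(F(x_k)-F(y)\big)\le\|x_s-y\|^2+\tfrac12\Gamma+C\ell\alpha^2\log m .$$
Suppose that $F(x_k)\ge F(y)$ for all $k\in[s,t]$. Maximizing over $j$ shows $\Gamma\le2\|x_s-y\|^2+C\ell\alpha^2\log m$. Taking $j=t$ then gives
$$\frac1\ell\sum_{k=s}^t\big(F(x_k)-F(y)\big)\le C\Big(\frac{\|x_s-y\|^2}{\ell\alpha}+\alpha\log m\Big). \tag{D.2}$$

**Step 2: function values.** Fix $t\in[m,3m]$. Let $s_0$ minimize $F(x_k)$ over $k\in[m/2,t]$. By (D.1) and (D.2), with $y=x^\star$ and $s=\lceil m/2\rceil$, we have $\Delta_v(u_{s_0})\le C\alpha\log m$.

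Given $s_i<t$, let $s_{i+1}$ minimize $F(x_k)$ over $k\in[(s_i+t)/2,t]$. This range contains at least half of the integers in $[s_i,t]$. By construction, $F(x_k)\ge F(x_{s_i})$ throughout $[s_i,t]$. So (D.2), with $s=s_i$ and $y=x_{s_i}$, gives
$$F(x_{s_{i+1}})\le F(x_{s_i})+C\alpha\log m .$$
Since $t-s_{i+1}\le(t-s_i)/2$, the sequence reaches $t$ in $O(\log m)$ steps. Hence it is likely that $\Delta_v(u_t)\le C\alpha\log^2m$ for all $t\in[m,3m]$.

**Step 3: moments.** Apply the Azuma–Hoeffding inequality entrywise, replacing $u_k$ by $0$ when it violates the bound in (D.1). It is likely that
$$\Big\|\sum_{k=m}^{m'-1}\xi_k\Big\|\le C\sqrt{m\log m},\qquad\Big\|\sum_{k=m}^{m'-1}\xi_ku_k^\top\Big\|\le C\sqrt{m\alpha}\,\log m .$$
Average (A.1) and (A.2) over $m\le k<m'$, and use (A.3), (D.1), and $m\alpha\ge\alpha_1$. We obtain
$$\|\operatorname{avg}(p)\|\le C\Big(\frac{\sqrt{\alpha\log m}}{m\alpha}+\sqrt{\frac{\log m}m}+\alpha\Big)\le C\sqrt{\alpha\log m},$$
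$$\|\operatorname{avg}(pu^\top+up^\top)\|\le C\Big(\frac{\log m}m+\sqrt{\frac\alpha m}\,\log m+\alpha\Big)\le C\alpha\log m .$$
Together with Step 2, this proves the proposition. ∎

### D.2 Proof of Proposition 6.3

Write $\partial_i$ for the partial derivative in $v_i$. Let $\phi(v,y)$ be a definable real function of $v\in V$ and a parameter $y$. By (F2) and Fubini's theorem, $\partial_i\phi(\cdot,y)$ exists almost everywhere, and
$$\int_V|\partial_i\phi(v,y)|\,dv\le C\Big(\sup_V\phi(\cdot,y)-\inf_V\phi(\cdot,y)\Big), \tag{D.3}$$
with $C$ independent of $y$. If $\phi$ is positive, the same bound holds for $\log\phi$, which is monotone on the same pieces. We need a version of (D.3) with a supremum inside the integral.

**Lemma D.1.** *Let $h(v,\omega,y)$ be bounded and definable, where $v\in V$ and $\omega$ ranges over a nonempty bounded definable set. Suppose that $h$ is Lipschitz in $\omega$, uniformly in $(v,y)$. Then*
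$$H_i(v,y):=\sup_\omega\ \limsup_{t\to0}\frac{|h(v+te_i,\omega,y)-h(v,\omega,y)|}{|t|}$$
*satisfies $\int_VH_i(v,y)\,dv\le C$, with $C$ independent of $y$.*

*Proof.* By (F1), there is a definable choice $\omega(v)=\omega(v,y,M)$, for $M>0$, at which the upper limit is at least $\min\{H_i(v,y)/2,M\}$. Put $\phi(v)=h(v,\omega(v),y)$. The Lipschitz assumption gives
$$|h(v+te_i,\omega(v),y)-h(v,\omega(v),y)|\le|\phi(v+te_i)-\phi(v)|+C\|\omega(v+te_i)-\omega(v)\| .$$
Hence $\min\{H_i/2,M\}\le|\partial_i\phi|+C\|\partial_i\omega\|$ almost everywhere. Both $\phi$ and $\omega$ are bounded and definable in $(v,y,M)$. By (D.3), the integral of the right side is bounded uniformly in $y$ and $M$. Now let $M\to\infty$. ∎

We turn to the proposition. The bound $C\sqrt\eta$ follows from $\|u\|\le\sqrt{2\eta/\mu}$ and $\|\operatorname{avg}(p)\|\le\sqrt\eta$. It remains to construct $K_\eta$. No constant below depends on $\eta$.

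**Step 1: normalizing the sublevel set.** Let $S(v)=\{u:\Delta_v(u)\le\eta\}$. This compact convex set contains the origin and lies in $C\sqrt\eta\,\mathbb B$. By convexity, it contains $c\eta(\mathcal X-\sigma(v))$, and hence a ball of radius $c\eta$.

Take $b$ and $E$ from John's theorem. Since $0\in b+dE$, we have $S(v)\subset2dE$. Write $2dE=D\mathbb B$, where $D=U\operatorname{diag}(r_1,\dots,r_d)$, the matrix $U$ is orthogonal, and each $r_j$ is positive. Then
$$b+\tfrac1{2d}D\mathbb B\subset S(v)\subset D\mathbb B. \tag{D.4}$$
These inclusions force $\|b\|\le C\sqrt\eta$ and $c\eta\le r_j\le C$. By (F1), we may choose $(b,U,r)$ satisfying (D.4) definably in $(v,\eta)$. For almost every $v$, define
$$Q_i:=(\partial_iD)D^{-1}=(\partial_iU)U^\top+U\operatorname{diag}(\partial_i\log r_j)_j\,U^\top .$$
By (D.3) and its logarithmic version,
$$\int_V\|Q_i\|\,dv\le C\log(1/\eta). \tag{D.5}$$

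For $\omega=(\zeta,\lambda)\in\mathbb B\times[0,1]$, define
$$h(v,\omega,\eta)=\max_{u\in S(v)}\big\{\langle\zeta,D(v)^{-1}u\rangle-\lambda\Delta_v(u)/\eta\big\}.$$
This function is definable. By (D.4), it takes values in $[0,1]$ and is $2$-Lipschitz in $\omega$. Lemma D.1 therefore provides functions $H_i=H_i(v,\eta)$ with
$$\int_VH_i\,dv\le C. \tag{D.6}$$

**Step 2: an inequality for one pair.** Fix $v$ at which $\nabla\sigma(v)$ exists and is symmetric, and at which all $Q_i$ exist and all $H_i$ are finite. We claim that whenever $p\in\partial\Delta_v(u)$ and $\Delta_v(u)<\eta$,
$$\big|\langle e_i,u-\nabla\sigma(v)p\rangle-\langle p,Q_iu\rangle\big|\le H_i\cdot\big(\eta+\|D^\top p\|\big). \tag{D.7}$$

Put $N=\eta+\|D^\top p\|$ and $\omega=(D^\top p,\eta)/N$. For this $\omega$, the function maximized in $h(v,\omega,\eta)$ is $(\langle p,\cdot\rangle-\Delta_v)/N$. Its maximum is attained at $u$.

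Now hold the point $x=\sigma(v)+u$ fixed and move the tilt. Let $v_t=v+te_i$ and $u_t=x-\sigma(v_t)$. Then
$$\Delta_{v_t}(u_t)=f(x)-\langle v_t,x\rangle+\varphi(v_t).$$
This expression is continuous in $t$, so $u_t\in S(v_t)$ for small $|t|$. Its derivative at $t=0$ is $-\langle e_i,u\rangle$, since $\nabla\varphi=\sigma$. Thus, for small $|t|$,
$$N\,h(v_t,\omega,\eta)\ \ge\ g(t):=\langle p,D(v)D(v_t)^{-1}u_t\rangle-\Delta_{v_t}(u_t),$$
with equality at $t=0$. It follows that $g(t)-g(0)\le N(H_i+o(1))|t|$ for both signs of $t$. Hence $|g'(0)|\le NH_i$. Finally,
$$g'(0)=-\langle p,Q_iu\rangle-\langle p,\nabla\sigma(v)e_i\rangle+\langle e_i,u\rangle ,$$
which proves (D.7).

**Step 3: averaging.** Consider an $\eta$-stationary list. For each pair and each $y\in\mathbb B$, the subgradient inequality and (D.4) give $\langle p,\,b+\frac1{2d}Dy-u\rangle\le\eta$. Maximizing over $y$, we obtain
$$\tfrac1{2d}\|D^\top p\|\le\eta+\langle p,u\rangle-\langle p,b\rangle .$$
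Stationarity gives $\operatorname{avg}\langle p,u\rangle\le d\eta/2$ and $|\langle\operatorname{avg}(p),b\rangle|\le C\eta$. Therefore
$$\operatorname{avg}\|D^\top p\|\le C\eta. \tag{D.8}$$

Next we bound the whole matrix $\Pi=\operatorname{avg}(pu^\top)$, although stationarity controls only its symmetric part. Use coordinates in the basis formed by the columns of $U$. By (D.4), the $j$-th coordinate of $u$ is at most $r_j$ in absolute value. The $l$-th coordinate of $p$ is at most $\|D^\top p\|/r_l$ in absolute value. Hence (D.8) gives
$$|\Pi_{lj}|\le C\eta\,r_j/r_l .$$
If $r_j\le r_l$, this is at most $C\eta$. The transposed entry is then also $O(\eta)$, because $|\Pi_{lj}+\Pi_{jl}|\le\eta$. Thus $\|\Pi\|\le C\eta$, and
$$|\operatorname{avg}\langle p,Q_iu\rangle|=|\operatorname{tr}(Q_i^\top\Pi)|\le C\eta\|Q_i\| .$$

Average (D.7) over the list, and use this bound together with (D.8). We conclude that
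$$\|\operatorname{avg}(u)-\nabla\sigma(v)\operatorname{avg}(p)\|\le\eta K_\eta(v),\qquad K_\eta:=C\sum_{i=1}^d\big(H_i+\|Q_i\|\big).$$
By (D.5) and (D.6), $\int_VK_\eta\,dv\le C\log(1/\eta)$. ∎
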